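# A Weyl Law for Reduced-Basis Trunks with Independently Varying Source Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reduced-basis DeepONet uses one fixed trunk for every parameter and every source. We ask how large this trunk must be when the source ranges over the unit ball of $H^s$, independently of the operator. For affine elliptic families in dimension $d$ with bounded measurable coefficients, the least numbers of trunk functions and of source modes for accuracy $\epsilon$ are both asymptotic to $\Lambda\epsilon^{-\nu}$, where $\nu=d/(s+1)$. Counting the modes that some parameter excites gives a phase-space volume $W$. We prove that $\frac{2}{\nu+2}W\le\Lambda\le W$, that both constants are sharp, and that $\Lambda=W$ exactly when the family has a softest member. For one parameter we determine $\Lambda$ explicitly. If $\nu\ge2$, such a family costs no more than its hardest member. For general families no computable formula exists: $\Lambda$ is uncomputable even for layered conductivities of arbitrarily small contrast.

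## 1. Introduction

Many-query simulation relies on spaces that are built once and reused for every input. Reduced basis methods [1] construct such spaces from snapshots, and in a DeepONet [2] the trunk plays the same role. The RB–DeepONet of Wang and Lin [3] joins the two. In its Case II, the loads vary independently of the operator and are compressed into source modes, while a single trunk represents all solutions. The analysis in [3] takes the trunk as given. The Case II experiment there manufactures its data from solutions that do not depend on the operator parameter, so it does not show what independence costs.

The best accuracy of a trunk is a Kolmogorov width [4]. For one operator and a ball of sources, the solution set is an ellipsoid and its widths are singular values. Melenk [5] found their order for rough coefficients, and Birman and Solomyak [6] developed the spectral asymptotics of such operators. For one source and finitely many affine parameters, the widths decay faster than any power [7]. When both vary, the theorem of Cohen and DeVore [8] on holomorphic maps, as sharpened by Li and Zhang [9], gives every rate $n^{-t}$ with $t<(s+1)/d$. Closest to our setting, Smetana and Patera [10] build a common space for a family of transfer operators by a spectral greedy algorithm.

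To our knowledge, the asymptotic size of the best common space has not been determined. It is not an eigenvalue count, because the solution set is a union of ellipsoids. Take two orthogonal ellipsoids with semi-axes $j^{-1/2}e_j$ and $j^{-1/2}e_j'$. The $n$ vectors
$$\sqrt{n+1-j}\;e_j+\sqrt j\;e'_{n+1-j},\qquad 1\le j\le n,$$
span a space that approximates both with error $(n+1)^{-1/2}$. This is already the best error for either ellipsoid alone. We determine how far such sharing of modes can go.

Our contributions are as follows.

- **Weyl law** (Theorem 4.1). The optimal numbers of trunk functions and source modes are both asymptotic to $\Lambda\epsilon^{-\nu}$, and $\Lambda$ depends only on the principal coefficients and on $s$.
- **Sharp universal bounds** (Theorem 5.1). We have $\frac2{\nu+2}W\le\Lambda\le W$ for an explicit $W$, whatever the contrast and the number of parameters. We also characterize when $\Lambda=W$.
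- **An exact formula for one parameter** (Theorem 5.2). For planar problems with $L^2$ sources, the first parameter is free, and each further one can double the trunk.
- **Uncomputability** (Theorem 5.3). No algorithm approximates $\Lambda$ in general. The proof encodes nonlocal games in layered media and uses $\mathrm{MIP}^*=\mathrm{RE}$ [11, 12].

Section 2 fixes the setting and Section 3 treats diagonal models. Section 4 reduces the PDE to these models, and Section 5 studies the constant. Examples and conclusions follow in Sections 6 and 7.

## 2. Problem Setting

### 2.1. Parametric PDEs with independent sources

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain with Dirichlet, Neumann and Robin boundary parts $\Gamma_D,\Gamma_N,\Gamma_R$. Let $V_0$ be the space of real $H^1$ functions vanishing on $\Gamma_D$. For $k$ in a compact set $\mathcal D\subset\mathbb R^p$, put
$$a(u,v;k)=\int_\Omega A(x;k)\nabla u\cdot\nabla v+\int_\Omega c_0(x;k)uv+\int_{\Gamma_R}\beta(x;k)uv .$$

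**Assumption 2.1.** We have $(A,c_0,\beta)=\sum_{l=1}^{p_a}\Theta_l(k)(A_l,c_l,\beta_l)$, with continuous $\Theta_l$, bounded measurable $A_l,c_l,\beta_l$, and symmetric $A_l$. For some $\alpha_0>0$ and all $k$, we have $A\succeq\alpha_0I$ a.e. and $a(v,v;k)\ge\alpha_0\|v\|_{H^1}^2$ on $V_0$.

This assumption holds throughout. As in [3], we fix $k_\star\in\mathcal D$ and use the inner product $(u,v)_V=a(u,v;k_\star)$. Define $B_k$ by $(B_ku,v)_V=a(u,v;k)$. Then $B_k=\sum_l\Theta_l(k)B^{(l)}$, and $\alpha_{\rm LB}I\preceq B_k\preceq MI$ for some $0<\alpha_{\rm LB}\le M$.

Fix $s\ge0$ and give $H^s(\Omega)$ the quotient norm from $H^s(\mathbb R^d)$. For $f\in H^s(\Omega)$, let $w(k,f)\in V_0$ solve
$$a(w,v;k)=\int_\Omega fv\qquad\forall v\in V_0 .$$
Boundary data are added in Remark 4.1.

Put $G=(1-\Delta)^{-s/2}$, and define $J:L^2(\mathbb R^d)\to V_0$ by $J^*v=Gv$, with $v$ extended by zero. The map $\phi\mapsto f=G\phi|_\Omega$ is a co-isometry onto $H^s(\Omega)$, and
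$$w(k,f)=T_k\phi,\qquad T_k:=B_k^{-1}J .$$

### 2.2. Trunk size and source modes

**Definition 2.1.** Let $N(\epsilon)$ be the least dimension of a space $Y\subset V_0$ with $\operatorname{dist}_V(w(k,f),Y)\le\epsilon\|f\|_{H^s}$ for all $k$ and $f$. Let $r(\epsilon)$ be the least codimension of a closed subspace of $H^s(\Omega)$ on which $\|w(k,f)\|_V\le\epsilon\|f\|_{H^s}$ for all $k$.

These numbers describe the smallest Case II architecture. Consider surrogates $\sum_{i=1}^Nc_i(k,\mathbf a(f))\psi_i$, where $\psi_i\in V_0$ and $\mathbf a:H^s(\Omega)\to\mathbb R^r$ is bounded and linear. Their error is the supremum over $k\in\mathcal D$ and $\|f\|_{H^s}\le1$.

**Proposition 2.1.** *A surrogate with error at most $\epsilon$ has $N\ge N(\epsilon)$ and $r\ge r(\epsilon)$. Conversely, these two sizes suffice for any error $\epsilon'>\epsilon$, with a continuous branch $c$.*

*Proof.* The bound on $N$ is immediate. If $\mathbf a(f)=0$ and $\|f\|_{H^s}\le1$, then $f$ and $-f$ receive the same prediction, so $\|w(k,f)\|_V\le\epsilon$. This gives the bound on $r$.

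For the converse, write $w(k,\cdot)$ as a $2\times2$ block operator with respect to the two optimal spaces and their complements. The row and the column that avoid the $N\times r$ block have norm at most $\epsilon$. By Parrott's theorem [13], that block can be changed so that the whole operator has norm at most $\epsilon$. The original block minus the new one is a linear branch at $k$. A partition of unity on $\mathcal D$ makes the branch continuous, with arbitrarily small loss. ∎

Set $\nu=d/(s+1)$ and $Z=\Omega\times\mathbb S^{d-1}$, with the measure $d\mathfrak m=dx\,d\omega/(d(2\pi)^d)$. The symbol of the problem and its phase-space volumes are
$$g(x,\omega;k)=\frac{(A(x;k_\star)\omega\cdot\omega)^{1/2}}{A(x;k)\omega\cdot\omega},\qquad W_k=\int_Zg(\cdot;k)^\nu\,d\mathfrak m,\qquad W=\int_Z\max_kg(\cdot;k)^\nu\,d\mathfrak m. \tag{2.1}$$

## 3. Diagonal models

### 3.1. Counting functions

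For a bounded set $\mathcal F$ in a Hilbert space, let $\mathcal N(\epsilon;\mathcal F)$ be the least dimension of a subspace within distance $\epsilon$ of every point of $\mathcal F$. Let $\Lambda^+(\mathcal F)$ and $\Lambda^-(\mathcal F)$ be the upper and lower limits of $\epsilon^\nu\mathcal N(\epsilon;\mathcal F)$ as $\epsilon\to0$.

For a family of operators, we apply this notation to the union of the images of the unit ball. Thus $N(\epsilon)=\mathcal N(\epsilon;(T_k))$ and $r(\epsilon)=\mathcal N(\epsilon;(T_k^*))$. For one operator, $\mathcal N$ counts the singular values above $\epsilon$.

If $\mathcal F\subset\mathcal F'+\mathcal E$, adding subspaces gives
$$\mathcal N(\epsilon+\epsilon';\mathcal F)\le\mathcal N(\epsilon;\mathcal F')+\mathcal N(\epsilon';\mathcal E).\tag{3.1}$$
Optimizing the ratio $\epsilon/\epsilon'$, as Birman and Solomyak [6] do for single operators, yields
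$$\Lambda^\pm(\mathcal F)^\gamma\le\Lambda^\pm(\mathcal F')^\gamma+\Lambda^+(\mathcal E)^\gamma,\qquad\gamma=\frac1{1+\nu}.\tag{3.2}$$

Now consider a family $\operatorname{diag}(t_j(k))$ on $\ell^2$, and write $\|t_j\|=\sup_k|t_j(k)|$. By taking adjoints, a space $Y$ has error at most $\epsilon$ exactly when
$$\sum_j\big(\epsilon^2-t_j(k)^2\big)y_j^2\ge0\qquad\forall y\in Y^\perp,\ \forall k.\tag{3.3}$$
Hence $\mathcal N$ is monotone in the $|t_j(k)|$ and subadditive under direct sums. Moreover,
$$\sum_j\big(1-\epsilon^2/\|t_j\|^2\big)_+\le\mathcal N(\epsilon)\le\#\{j:\|t_j\|>\epsilon\}.\tag{3.4}$$
The upper bound uses a coordinate space. The lower bound is the classical trace argument [4]: we have $\dim Y=\sum_j|P_Y\mathbf e_j|^2$, and $\|t_j\|^2(1-|P_Y\mathbf e_j|^2)\le\epsilon^2$ for each $j$.

### 3.2. The constant of a model

Take nonnegative *profiles* $g_1,\dots,g_I\in\ell^\infty(\mathcal D)$ and *masses* $m_i\ge0$. Their *standard model* is the diagonal family with entries $(m_i/n)^{1/\nu}g_i$, for $i\le I$ and $n\ge1$.

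**Lemma 3.1.**

*(a) For the standard model, the limit $\Lambda_\nu(m,g):=\lim_{\epsilon\to0}\epsilon^\nu\mathcal N(\epsilon)$ exists.*

*(b) A diagonal family with entries $\tau_{i,n}g_i$, $\tau_{i,n}\ge0$, has the same limit if $\epsilon^\nu\#\{n:\tau_{i,n}>\epsilon\}\to m_i$ for each $i$.*

*(c) $\big|\Lambda_\nu(m,g)^\gamma-\Lambda_\nu(m',g')^\gamma\big|\le\big(\sum_i\|m_i^{1/\nu}g_i-(m_i')^{1/\nu}g_i'\|^\nu\big)^\gamma$.*

*Proof.* Fix $\epsilon_0>0$ and an integer $L$. Put the coordinates with $n<L$ into $Y$, and split the others by the residue of $n$ modulo $L$. Each class is dominated by $L^{-1/\nu}$ times the model. Therefore
$$\mathcal N(L^{-1/\nu}\epsilon_0)\le L\,(\mathcal N(\epsilon_0)+I).$$
Letting $L\to\infty$ and using monotonicity gives $\Lambda^+\le\epsilon_0^\nu(\mathcal N(\epsilon_0)+I)$. Taking the lower limit as $\epsilon_0\to0$ proves (a).

In (b), sorting gives $\tau_{i,n}=(m_i/n)^{1/\nu}+o(n^{-1/\nu})$. Both (b) and (c) now follow from (3.2) and the upper bound in (3.4), applied to the difference of the two families. ∎

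Let $g:Z\to\ell^\infty(\mathcal D)$ be nonnegative and simple, with values $g_i$ on a partition into sets of measure $m_i$. Put $\Lambda[g]=\Lambda_\nu(m,g)$. By (b), this does not depend on the partition. By (c),
$$\big|\Lambda[g]^\gamma-\Lambda[g']^\gamma\big|\le\Big(\int_Z\|g-g'\|^\nu\,d\mathfrak m\Big)^\gamma.\tag{3.5}$$
So $\Lambda[\cdot]$ and (3.5) extend to uniform limits of simple functions.

The symbol (2.1) is such a limit. Indeed, as an element of $C(\mathcal D)$ it depends continuously on $(A_1(x),\dots,A_{p_a}(x),\omega)$, which ranges in a compact set. The approximants may be chosen with values in the range of $g$. We define
$$\Lambda:=\Lambda[g].$$

**Remark 3.1 (Vertices).** If $\mathcal D$ is a polytope and $A$ is affine in $k$, then $g^2$ is convex in $k$. By (3.3), restricting $k$ to the vertices does not change $\Lambda$.

## 4. Asymptotic analysis of the trunk size

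There are two obstacles to diagonalizing the $T_k$: the parameter set is infinite, and the coefficients are rough. We handle the first by a multilevel argument of the kind used in stochastic collocation [14].

**Lemma 4.1.** *There is a constant $C_0$ such that $\Lambda^+\big(\bigcup_kB_k^{-1}\mathcal F\big)\le C_0\Lambda^+(\mathcal F)$ for every bounded $\mathcal F\subset V_0$.*

*Proof.* Expand $B_k^{-1}=M^{-1}\sum_{n\ge0}(I-B_k/M)^n$, and choose $L_0$ with $(1-\alpha_{\rm LB}/M)^{L_0}\le1/4$. Let $R_{k,j}$ be the sum of the first $(j+1)L_0$ terms. It is within $4^{-j-1}/\alpha_{\rm LB}$ of $B_k^{-1}$. It is also a polynomial in $\Theta(k)$ with at most $((j+1)L_0)^{p_a}$ operator coefficients.

Let $P_j$ project onto an optimal space for $\mathcal F$ at tolerance $2^j\epsilon$, so that $P_j=0$ for large $j$. For $u\in\mathcal F$ we have $\|(P_j-P_{j+1})u\|_V\le3\cdot2^j\epsilon$. Hence $\sum_{j\ge0}R_{k,j}(P_j-P_{j+1})u$ is within $3\epsilon/\alpha_{\rm LB}$ of $B_k^{-1}u$. These approximants lie in a space, independent of $k$ and $u$, of dimension at most
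$$2\sum_{j\ge0}((j+1)L_0)^{p_a}\,\mathcal N(2^j\epsilon;\mathcal F).$$
If $\Lambda^+(\mathcal F)<\infty$, then $\sup_tt^\nu\mathcal N(t;\mathcal F)<\infty$. Multiply by $\epsilon^\nu$ and apply the reverse Fatou lemma. ∎

We next localize. Consider the closed dyadic cubes $Q\subset\Omega$ of side $\rho<1$. Choose $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ with values in $[0,1]$, equal to $1$ on a concentric cube of volume $(1-\rho)|Q|$. Put $\chi=\sum_Q\chi_Q$.

For $j=(Q,\xi)$ with $\xi\in(2\pi/\rho)\mathbb Z^d$, let
$$e_j=|Q|^{-1/2}\,\mathbf 1_Q\,\big(\cos\xi\cdot x+\sin\xi\cdot x\big).$$
These functions form an orthonormal basis of $L^2(Q)$, and $\nabla e_{Q,\xi}=\xi\,e_{Q,-\xi}$ in $Q$. Let $G_Q$ multiply $e_{Q,\xi}$ by $\langle\xi\rangle^{-s}=(1+|\xi|^2)^{-s/2}$, and define $J_\rho$ by $J_\rho^*v=\sum_QG_Q(\chi_Qv)$.

**Lemma 4.2.** *We have $\Lambda^+(J)<\infty$, and $\Lambda^+(J-J_\rho)\to0$ as $\rho\to0$.*

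*Proof.* Let $E\subset\overline\Omega$ be compact. Extend $v\in V_0$ boundedly to $H^1(\mathbb R^d)$, and average it over the $(|E|+o(1))h^{-d}$ grid cubes of side $h$ that meet $E$. By Poincaré's inequality, the singular values of the restriction $V_0\to L^2(E)$ satisfy $\limsup n^{1/d}s_n\le C|E|^{1/d}$.

The operator $G:L^2(\Omega)\to L^2(\mathbb R^d)$ has the singular values of the embedding $H^s(\Omega)\subset L^2(\Omega)$, which are $O(n^{-s/d})$. Recall that $s_{2n}(XY)\le s_n(X)s_n(Y)$. It follows that, whenever $|\psi|\le\mathbf 1_E$, the map $v\mapsto G(\psi v)$ has $\Lambda^+\le C|E|^{\nu/d}$. In particular, $\Lambda^+(J)<\infty$.

Now write
$$(J-J_\rho)^*v=G((1-\chi)v)+\sum_Q(G-G_Q)\chi_Qv .$$
The first term has $\Lambda^+\to0$, since the measure of $\overline\Omega\cap\operatorname{supp}(1-\chi)$ tends to zero. The sum vanishes if $s=0$.

If $s>0$, then $G$ is convolution with the Bessel kernel and $G_Q$ is convolution with its periodization. Away from the origin, this kernel is smooth and decays exponentially with all derivatives. The singularities cancel in $(G-G_Q)\chi_Q$, so its adjoint maps $L^2(\mathbb R^d)$ boundedly into every $H^m(Q)$. Its singular values therefore decay faster than any power. ∎

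Let $A_Q(k)$ be the mean of $A(\cdot;k)$ on $Q$. For $j=(Q,\xi)$ with $\xi\ne0$, put
$$\mu_j(k)=A_Q(k)\xi\cdot\xi,\qquad t_j(k)=\langle\xi\rangle^{-s}\,\frac{\mu_j(k_\star)^{1/2}}{\mu_j(k)},\qquad D_k^\rho=\operatorname{diag}(t_j(k)).$$
Write $\epsilon=h^{s+1}$, so that $\epsilon^{-\nu}=h^{-d}$. For $\delta\in(0,1)$, let $D_k$ be the block of $D^\rho_k$ on the window $\mathcal J=\{j:\delta\le h|\xi|\le1/\delta\}$.

**Lemma 4.3 (Simultaneous diagonalization).** *There is a constant $C_1$ with the following property. Fix $\delta$, then take $\rho$ small enough, and then $\epsilon$ small enough. There are isometries $U:\ell^2(\mathcal J)\to L^2(\mathbb R^d)$ and $S:\ell^2(\mathcal J)\to V_0$ such that, for every $k$, each of*
$$T_k-SD_kU^*\qquad\text{and}\qquad D_k^\rho-(D_k\oplus0)$$
*has at most $C_1\delta\epsilon^{-\nu}$ singular values above $C_1\delta\epsilon$.*

*Proof.* Constants depend on $\delta$ or $\rho$ only where indicated, and never on $k$ or $h$. For small $h$, at most $C\delta h^{-d}$ indices lie below the window. Above it, $t_j\le C\delta\epsilon$. This proves the claim for $D_k^\rho$. Define $U\mathbf e_j=e_j$.

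*Step 1: frequencies outside the window.* Parseval's identity on each cube gives
$$\sum_{h|\xi|>1/\delta}\langle\xi\rangle^{-2s}(\chi v,e_j)^2_{L^2}\le(\delta\epsilon)^2\|\nabla(\chi v)\|_{L^2}^2.$$
By Rellich's theorem, $\|\nabla(\chi v)\|_{L^2}\le C\|v\|_V$ on a subspace of finite codimension depending only on $\rho$. So, for small $h$, the operator $J_\rho(I-UU^*)$ has at most $C\delta h^{-d}$ singular values above $C\delta\epsilon$.

*Step 2: common approximate singular vectors.* Put
$$\zeta_Q^2=\rho+\frac1{|Q|}\int_Q\max_k|A-A_Q|^2,\qquad\zeta^2=\sum_Q|Q|\zeta_Q^2 .$$
Dyadic averages of each $A_l$ converge in $L^2$, so $\zeta\to0$ as $\rho\to0$. Define $v_j=\mu_j(k_\star)^{-1/2}\chi e_j$ and $S_0\mathbf e_j=v_j$.

Test the equation $-\nabla\cdot(A_Q\nabla e_j)=\mu_je_j$ with $\chi_Qv$ and integrate by parts. This gives
$$\mu_j\!\int_Q\chi e_jv-a(\chi e_j,v;k)=\int_Q\chi(A_Q-A)\nabla e_j\cdot\nabla v-\int_Qe_j\big[\nabla\!\cdot(vA_Q\nabla\chi)+A\nabla\chi\cdot\nabla v+c_0\chi v\big].$$
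Since $|\nabla e_j|\le\sqrt2|\xi||Q|^{-1/2}$, the right side is at most $(C|\xi|\zeta_Q+C_\rho)\|v\|_V$ in absolute value. On the window, $C_\rho\le|\xi|\zeta_Q$ for small $h$.

Multiplied by $\langle\xi\rangle^{-s}/\mu_j(k)$, the left side becomes $(J_\rho e_j-t_j(k)B_kv_j,v)_V$. Hence
$$\|B_k^{-1}J_\rho e_j-t_j(k)v_j\|_V\le C_\delta\,\epsilon\,\zeta_Q .$$
Each cube contributes at most $C_\delta|Q|h^{-d}$ indices to $\mathcal J$. In the Hilbert–Schmidt norm, therefore,
$$\|B_k^{-1}J_\rho U-S_0D_k\|_{\rm HS}^2\le C_\delta\,\zeta^2\epsilon^2h^{-d}.\tag{4.1}$$

*Step 3: orthonormalization.* Define maps into $L^2(\Omega)^d$ by
$$\Gamma\mathbf e_j=A(\cdot;k_\star)^{1/2}\nabla v_j,\qquad\Gamma_0\mathbf e_j=\mu_j(k_\star)^{-1/2}A_Q(k_\star)^{1/2}\xi\;e_{Q,-\xi}.$$
The map $\Gamma_0$ is an isometry. The square root is Lipschitz on uniformly positive matrices, so $\|(\Gamma-\Gamma_0)\mathbf e_j\|\le C\zeta_Q$ for small $h$.

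The quantities $\|S_0y\|_V^2$ and $\|\Gamma y\|^2$ differ only by the $c_0$ term, which is at most $C_\delta h^2|y|^2$. For unit vectors $y$, it follows that
$$\big|\,\|S_0y\|_V-1\big|\le\|(\Gamma-\Gamma_0)y\|+C_\delta h .$$
Sum the squares over an orthonormal basis of right singular vectors of $S_0$. For small $h$, the polar factor $S$ of $S_0$, completed to an isometry, then satisfies
$$\|S-S_0\|_{\rm HS}^2\le C_\delta\,\zeta^2h^{-d}.\tag{4.2}$$

*Step 4: assembly.* We have
$$T_k-SD_kU^*=B_k^{-1}(J-J_\rho)+B_k^{-1}J_\rho(I-UU^*)+\big(B_k^{-1}J_\rho U-SD_k\big)U^* .$$
For small $\rho$, Lemma 4.2 gives the required bound for the first term. Step 1 gives it for the second. By (4.1), (4.2) and $\|D_k\|\le C_\delta\epsilon$, the third has at most $C_\delta\zeta^2h^{-d}$ singular values above $\delta\epsilon$. Take $\rho$ so small that $C_\delta\zeta^2\le\delta$, and apply (3.1). ∎

**Theorem 4.1 (Weyl law).** *Under Assumption 2.1,*
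$$\lim_{\epsilon\to0}\epsilon^\nu N(\epsilon)=\lim_{\epsilon\to0}\epsilon^\nu r(\epsilon)=\Lambda .$$

*Proof.* Let $\pi:\mathcal D\to\mathcal D$ take $P<\infty$ values. Let $g_\rho$ be the symbol (2.1) computed with $A_Q$ on each cube, and zero elsewhere. Write $g\circ\pi$ for the symbol with $k$ replaced by $\pi k$.

The entries of $D^\rho_k$ are $|\xi|^{-1}\langle\xi\rangle^{-s}g_\rho(x,\xi/|\xi|;k)$, with $x\in Q$. If $\Sigma\subset\mathbb S^{d-1}$ has boundary of measure zero, counting lattice points gives
$$\epsilon^\nu\,\#\big\{\xi:\ \xi/|\xi|\in\Sigma,\ |\xi|^{-1}\langle\xi\rangle^{-s}>\epsilon\big\}\to\mathfrak m(Q\times\Sigma).$$
Approximate $g_\rho$ uniformly by functions constant on such sets $Q\times\Sigma$. Lemma 3.1(b), (3.2) and (3.4) give $\Lambda^\pm((D^\rho_{\pi k}))=\Lambda[g_\rho\circ\pi]$. Since $g_\rho\to g$ boundedly in measure, (3.5) shows that this tends to $\Lambda[g\circ\pi]$ as $\rho\to0$.

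The families $(SD_{\pi k}U^*)$ and $(D_{\pi k})$ have the same counting function. By Lemma 4.3 and (3.1),
$$\mathcal N\big((1+2C_1\delta)\epsilon;(T_{\pi k})\big)\le\mathcal N\big(\epsilon;(D^\rho_{\pi k})\big)+2PC_1\delta\epsilon^{-\nu}.$$
The same holds with the two families exchanged, and with $T^*$ in place of $T$. Letting $\epsilon$, $\rho$ and $\delta$ tend to zero, in this order, we obtain
$$\Lambda^\pm((T_{\pi k}))=\Lambda^\pm((T^*_{\pi k}))=\Lambda[g\circ\pi].\tag{4.3}$$

Finally, choose $\pi$ with $|\Theta_l(k)-\Theta_l(\pi k)|\le\eta$ for all $k$ and $l$. Then $\|g-g\circ\pi\|\le C\eta$. Let $\mathcal M$ be the set of solutions with $\|f\|_{H^s}\le1$. By Lemmas 4.1 and 4.2, $\Lambda^+(\mathcal M)<\infty$. The operators
$$T_k-T_{\pi k}=B_k^{-1}(B_{\pi k}-B_k)T_{\pi k}$$
map the unit ball into $\bigcup_kB_k^{-1}\big(\eta\sum_lB^{(l)}\mathcal M\big)$. So this family has $\Lambda^+\le C\eta^\nu$, by Lemma 4.1. Its adjoints are $J^*(B_k^{-1}-B_{\pi k}^{-1})$, and they obey the same bound because the second factor has norm at most $C\eta$. Let $\eta\to0$ in (4.3), using (3.2) and (3.5). ∎

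For a constant map $\pi$, (4.3) is the classical law $\mathcal N(\epsilon;T_k)\sim W_k\epsilon^{-\nu}$. Thus a trunk that may change with $k$ has constant $W_k$ at the parameter $k$, and $\Lambda\ge\max_kW_k$.

**Remark 4.1 (Boundary data).** Let the boundary data $\mathbf b$ also vary independently, over a nonempty bounded set whose widths in the natural trace norms are $o(n^{-1/\nu})$. The lifting of [3] adds to $w$ a term $B_k^{-1}(K_0\mathbf b+\sum_l\Theta_l(k)K_l\mathbf b)$, with fixed bounded operators $K_l$. By Lemma 4.1, these terms form a set with $\Lambda^+=0$. By (3.2), the trunk size is still asymptotic to $\Lambda\epsilon^{-\nu}$.

## 5. The Weyl constant

### 5.1. Universal bounds

Call $k_0\in\mathcal D$ a *softest member* if $A(x;k_0)\preceq A(x;k)$ for all $k$ and almost all $x$.

**Theorem 5.1.** *We have*
$$\frac{2}{\nu+2}\,W\le\Lambda\le W .$$
*The equality $\Lambda=W$ holds if and only if there is a softest member. For every $d$ and $s$, the factor $2/(\nu+2)$ is best possible.*

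*Proof.* For a standard model, both bounds follow from (3.4) and $\int_0^1(1-y^{2/\nu})\,dy=2/(\nu+2)$. They pass to $g$ by (3.5). If $k_0$ is a softest member, then $\Lambda\ge W_{k_0}=W$.

*Strict inequality.* Suppose there is no softest member. Then the profiles in the essential range of $g:Z\to C(\mathcal D)$ have no common maximizer. By compactness of $\mathcal D$, finitely many of them, $g_1,\dots,g_P$, already have none. Hence
$$\theta^2:=\max_k\frac1P\sum_{i=1}^P\frac{g_i(k)^2}{\|g_i\|^2}<1 .$$
Fix $\eta>0$. The profiles are bounded away from zero and $\mathfrak m$ has no atoms. So there are disjoint sets $Z_i$ and a number $c>0$ such that
$$(1+\eta)^{-1}g_i\le g\le(1+\eta)g_i\ \text{ on }Z_i,\qquad\mathfrak m(Z_i)\|g_i\|^\nu=c .$$

The standard model of the $g_i$ with masses $\mathfrak m(Z_i)$ splits into the blocks $(c/n)^{1/\nu}\operatorname{diag}(g_i/\|g_i\|)$ of size $P$. A block needs no basis vector if $(c/n)^{1/\nu}\le\epsilon$. The hyperplane $(1,\dots,1)^\perp$ suffices if $\theta(c/n)^{1/\nu}\le\epsilon$. So this model has constant at most $c(P-1+\theta^\nu)$. Using the upper bound in (3.4) on the rest of $Z$, we get
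$$\Lambda\le W-(1+\eta)^{-\nu}cP+(1+\eta)^\nu c\,(P-1+\theta^\nu).$$
For small $\eta$, the right side is less than $W$.

*Sharpness.* Take Dirichlet conditions, $c_0=0$, $\mathcal D=[-1,1]^p$ and $k_\star=0$. Split $\Omega$ into $P=2^p$ sets $\Omega_\sigma$ of equal measure, indexed by $\sigma\in\{\pm1\}^p$, and put
$$A(x;k)=\big(1-(1-\delta)\,\sigma\cdot k/p\big)I\qquad\text{on }\Omega_\sigma.\tag{5.1}$$
By Remark 3.1, only the vertices matter. On them, the profile $\delta g$ over $\Omega_\sigma$ tends to the indicator of $\{k=\sigma\}$ as $\delta\to0$.

In the limiting model, block $n$ asks us to approximate the $P$ coordinate vectors of $\mathbb R^P$, scaled by $\tau_n=(\mathfrak m(Z)/(Pn))^{1/\nu}$. By the Schur–Horn theorem, $\mathbb R^P$ has orthogonal projections of every rank with constant diagonal. So a block with $\tau_n>\epsilon$ needs at most $P(1-\epsilon^2/\tau_n^2)+1$ vectors. Summing over $n$ and using (3.5),
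$$\limsup_{\delta\to0}\frac\Lambda W\le\frac2{\nu+2}+2^{-p}.$$
Let $p\to\infty$. ∎

The Kolmogorov widths of the solution set are asymptotic to $(\Lambda/n)^{1/\nu}$. The explicit number $W$ thus determines them within the factor $(1+\nu/2)^{1/\nu}<\sqrt e$.

### 5.2. One parameter

The next proof is a diagonal counterpart of the description of higher-rank numerical ranges by Li and Sze [15]. The device of pairing eigenvectors appears in [16].

**Theorem 5.2.** *Let $A$ be affine in $k$.*

*(a) If $\mathcal D=[k_-,k_+]$, then*
$$\Lambda=\max_{0\le\theta\le1}\int_Z\big((1-\theta)\,g(\cdot;k_-)^2+\theta\,g(\cdot;k_+)^2\big)^{\nu/2}\,d\mathfrak m .$$
*In particular, $\Lambda=\max_kW_k$ whenever $\nu\ge2$.*

*(b) If $\mathcal D=[-1,1]^p$ and $\nu\ge2$, then $\Lambda\le2^{p-1}\max_kW_k$. For $\nu=2$, this factor is best possible for every $p$.*

*Proof.* (a) By (3.5), it suffices to treat a standard model with profiles in the range of $g$. Let $t_j$ be its entries. By Remark 3.1, condition (3.3) says that $\sum_j\varphi_j(\theta)y_j^2\ge0$ on $Y^\perp$ for all $\theta\in[0,1]$, where
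$$\varphi_j(\theta)=\epsilon^2-(1-\theta)\,t_j(k_-)^2-\theta\,t_j(k_+)^2 .$$
Let $I_j=\{\theta:\varphi_j(\theta)<0\}$. Only finitely many $I_j$ are nonempty, and each of these is an interval containing $0$ or $1$. We claim that
$$\mathcal N(\epsilon)=K:=\max_\theta\#\{j:\theta\in I_j\}.$$

For each $\theta$, the space $Y^\perp$ meets $\operatorname{span}\{\mathbf e_j:\theta\in I_j\}$ only at zero. Hence $\dim Y\ge K$.

Conversely, finitely many intervals with maximal overlap $K$ can be split into $K$ classes of pairwise disjoint intervals. Here each class has one or two members. For a class $\{j\}$, put $\mathbf e_j$ into $Y$. For a class $\{j,j'\}$, we can write
$$\varphi_j=c\,(\theta-\theta_1),\qquad\varphi_{j'}=c'(\theta_2-\theta),\qquad c,c'>0,\quad\theta_1\le\theta_2 .$$
On $y=c^{-1/2}\mathbf e_j+(c')^{-1/2}\mathbf e_{j'}$, the form equals $\theta_2-\theta_1\ge0$ for every $\theta$. Put into $Y$ the vector orthogonal to $y$ in this coordinate plane. Each class costs one vector, which proves the claim.

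Uniformly in $\theta$, the number of $j$ with $\theta\in I_j$ is
$$\epsilon^{-\nu}\sum_im_i\big((1-\theta)g_i(k_-)^2+\theta g_i(k_+)^2\big)^{\nu/2}+O(1).$$
This gives the formula. For $\nu\ge2$ the integral is convex in $\theta$, so its maximum is at an endpoint.

(b) Cover the vertices by $2^{p-1}$ parallel edges, and add the spaces constructed in (a). For the family (5.1), $W_k$ is convex in $k$, and $W/\max_kW_k\to2^p$ as $\delta\to0$. When $\nu=2$, Theorem 5.1 gives $\Lambda\ge W/2$, which proves sharpness. ∎

### 5.3. Uncomputability for general families

Fix $\eta_0\in(0,1)$. A *layered problem* has $\Omega=(0,1)^d$, Dirichlet conditions, $c_0=0$ and $A=\kappa(x;k)I$, subject to the following conditions.

- The conductivity $\kappa$ is constant in $x$ on each of finitely many slabs, cut at rational values of $x_1$.
- The set $\mathcal D$ is a simplex, and $\kappa$ is affine in $k$.
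- At the vertices, $\kappa$ has rational values in $[1-\eta_0,1]$, and $\kappa\equiv1$ at the vertex $k_\star$.

Such a problem is given by a finite table of rational numbers.

For profiles $b_i:\mathcal K\to[0,1]$ on a finite set $\mathcal K$, put $\lambda(m,b)=\Lambda_2(m,\sqrt b)$. This constant for the exponent $2$ governs small contrast for every exponent $\nu$.

**Lemma 5.1.** *Let the $m_i$ be positive rationals, let $\eta>0$, and put $\vartheta=(1+\eta)^{|1-\nu/2|}$. Then*
$$\vartheta^{-1}\lambda(m,b)\le\frac2{\nu\eta}\Big(\Lambda_\nu\big(m,\sqrt{1+\eta b}\big)-\sum_im_i\Big)\le\vartheta\,\lambda(m,b).$$

*Proof.* Define the *index* of a list of functions $\varphi_j$ on $\mathcal K$ as the least codimension of a space on which $\sum_j\varphi_j(k)y_j^2\ge0$ for all $k$. Entries that are nonnegative everywhere can be deleted without changing the index, so all our lists reduce to finite ones.

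The index is unchanged by positive rescaling of entries, and it does not increase when entries increase. Deleting one entry changes it by at most one. Deleting an entry that is negative everywhere lowers it by exactly one. Indeed, dropping that coordinate is injective on an admissible space and does not decrease the forms.

By (3.3), the list $(tn/m_i-b_i)_{i,n}$ has index $(\lambda+o(1))/t$ as $t\to0$.

Now let $\epsilon\to0$ through values for which all $m_i\epsilon^{-\nu}$ are integers. After rescaling, the list (3.3) for the model of $\sqrt{1+\eta b}$ is
$$\eta^{-1}\Phi\big(n\epsilon^\nu/m_i-1\big)-b_i,\qquad\Phi(u)=(1+u)^{2/\nu}-1 .$$
The entries with $n<m_i\epsilon^{-\nu}$ are negative everywhere. So the index is $\epsilon^{-\nu}\sum_im_i+O(1)$ plus the index of the list $(\eta^{-1}\Phi(n\epsilon^\nu/m_i)-b_i)_{i,n}$.

In this last list we may replace $\Phi$ by $\min(\eta,\Phi)$, since this affects only nonnegative entries. From $\Phi'=\frac2\nu(1+\Phi)^{1-\nu/2}$ we get, for $u\ge0$,
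$$\min\Big(\eta,\frac{2u}{\nu\vartheta}\Big)\le\min(\eta,\Phi(u))\le\min\Big(\eta,\frac{2\vartheta u}\nu\Big).$$
Comparison with the lists $(tn/m_i-b_i)$ for $t=2\vartheta^{\pm1}\epsilon^\nu/(\nu\eta)$ finishes the proof. ∎

A *game* consists of finite sets $X$ of questions and $\mathcal A$ of answers, a distribution on $X\times X$, and a rule saying which pairs of answers lose. A *strategy* consists of orthogonal projections $P_{x,a}$ on some $\mathbb C^{n_0}$, with $\sum_aP_{x,a}=I$ for each $x$. It answers $(x,x')$ by $(a,a')$ with probability $\operatorname{tr}(P_{x,a}P_{x',a'})/n_0$. We use the following form of $\mathrm{MIP}^*=\mathrm{RE}$.

**Theorem A** ([11]; [12, Theorem 1.1]). *From a Turing machine one can compute a game with these properties. If the machine halts, some strategy never loses. Otherwise, every strategy loses with probability at least $1/2$.*

Write $j=(x,a)$, and let $\mathcal L$ be the set of losing pairs $(j,j')$ whose questions have positive probability. The *loss* of a strategy is $\max_{\mathcal L}\operatorname{tr}(P_jP_{j'})/n_0$. If the machine halts, loss zero is attained. Otherwise, the loss has a positive infimum.

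Three modifications preserve this dichotomy.

1. Add an answer that loses against itself, so that $|\mathcal A|\ge2$.
2. Duplicate each question, and let unequal answers to a question and its copy lose. Replace each losing pair $(j,j)$ by the pair formed by $j$ and its copy.
3. Add to $\mathcal L$ all pairs of distinct answers to one question.

Now $q:=|X|\ge2$, the pairs in $\mathcal L$ have distinct members, and every $j$ occurs in one of them.

We build a model whose profiles are indexed by $i\in\{0,1\}\sqcup(X\times\mathcal A)$. Its parameter set is $\mathcal K=\{\mathsf u,\mathsf v\}\sqcup\mathcal L$. As functions of $i$, the values $b_i(k)$ are
$$b(\mathsf u)=\mathbf 1_{\{0,1\}},\qquad b(\mathsf v)=\mathbf 1_{X\times\mathcal A},\qquad b(j,j')=\frac{\mathbf 1_{\{0,j,j'\}}}{1+q^{-1/2}} .$$
Call the masses *admissible* if $m_0=1$, $m_1=q-1$, and $\sum_am_{x,a}=1$ for each $x$. The total mass is then $2q$, so (3.4) gives $\lambda(m,b)\ge q$.

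Encoding a game by orthogonality relations follows [17]. The constraints here are inequalities, and we impose the relations through the standard identity
$$\|\Pi+\Pi'\|=1+\|\Pi\Pi'\|,\tag{5.2}$$
valid for orthogonal projections that are not both zero.

**Lemma 5.2.** *If some strategy has loss zero, then $\lambda(m,b)=q$ for some admissible $m$.*

*Proof.* After doubling $n_0$, the projections may be taken real. Loss zero means $P_jP_{j'}=0$ on $\mathcal L$. On $\mathcal H=\mathbb R^q\otimes\mathbb R^{n_0}$, put
$$\Pi_{x,a}=\mathbf e_x\mathbf e_x^\top\otimes P_{x,a},\qquad\Pi_0=q^{-1}\mathbf 1\mathbf 1^\top\otimes I,\qquad\Pi_1=I-\Pi_0 .$$
The masses $m_i=\operatorname{rank}\Pi_i/n_0$ are admissible. For $(j,j')\in\mathcal L$ we have $\Pi_0(\Pi_j+\Pi_{j'})\Pi_0\preceq q^{-1}\Pi_0$. By (5.2), it follows that $\sum_ib_i(k)\Pi_i\preceq I$ for every $k\in\mathcal K$.

By Lemma 3.1(b), we may use the model in which profile $i$ has the scale $(n_0l)^{-1/2}$ with multiplicity $n_0m_i$, for each level $l\ge1$. Identify the coordinates of profile $i$ at each level with the range of $\Pi_i$. Take $\epsilon^{-2}=n_0L$ with $L$ an integer. The levels $l\ge L$ need no basis vectors.

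For $1\le l<L$, group level $l$ of the profiles $0,1$ with level $L-l$ of all other profiles. This group is a copy of $\mathcal H\oplus\mathcal H$. On the vectors $(\sqrt l\,y,\sqrt{L-l}\,y)$ with $y\in\mathcal H$, the form (3.3) equals
$$\epsilon^2L\Big(|y|^2-\sum_ib_i(k)|\Pi_iy|^2\Big)\ge0 .$$
So each group costs at most $qn_0$ vectors, and $\mathcal N(\epsilon)\le q\epsilon^{-2}$. ∎

**Lemma 5.3.** *If $\lambda(m,b)=q$ for some admissible $m$, then there are strategies with arbitrarily small loss.*

*Proof.* Use the standard model with $\epsilon^{-2}=L\to\infty$. Keep only the coordinates with $\theta_{i,n}:=n/(m_iL)\le1$. There are $2qL+O(1)$ of them. By hypothesis, (3.3) holds on a subspace $\mathcal H_L$ of their span with $\dim\mathcal H_L=qL+o(L)$. Define
$$u_{i,n}=\theta_{i,n}^{-1/2}P_{\mathcal H_L}\mathbf e_{i,n},\qquad F_i=\sum_nu_{i,n}u_{i,n}^\top .$$
On $\mathcal H_L$, condition (3.3) reads
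$$\sum_ib_i(k)F_i\preceq I\qquad\forall k\in\mathcal K.\tag{5.3}$$

*Step 1: the $F_i$ are nearly projections.* By (5.3), $F_i\preceq I$ and $|u_{i,n}|\le1$. Also,
$$\sum\theta_{i,n}|u_{i,n}|^2=\dim\mathcal H_L,\qquad\sum\theta_{i,n}=qL+O(1).$$
Hence $\sum\theta_{i,n}(1-|u_{i,n}|^2)=o(L)$. For any $t>0$, at most $2qtL$ of the $\theta_{i,n}$ are below $t$. Therefore $\sum(1-|u_{i,n}|^2)=o(L)$. Since $\operatorname{tr}F_i^2\ge\sum_n|u_{i,n}|^4$, we obtain
$$\operatorname{tr}F_i=m_iL+o(L),\qquad\operatorname{tr}(F_i-F_i^2)=o(L).$$

Fix a free ultrafilter. Take the algebra of bounded sequences of operators on the complexified spaces $\mathcal H_L$, modulo the sequences with $\lim L^{-1}\|\cdot\|_{\rm HS}^2=0$. This tracial ultraproduct is a $C^*$-algebra with the faithful trace $\operatorname{Tr}=\lim L^{-1}\operatorname{tr}$, and $\operatorname{Tr}I=q$. In it, the $F_i$ define projections $\Pi_i$ that satisfy (5.3) and $\operatorname{Tr}\Pi_i=m_i$.

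*Step 2: a perfect strategy in the limit.* Let $j$ range over $X\times\mathcal A$. The constraint at $\mathsf v$ gives $\sum_j\Pi_j\preceq I$. The traces agree, so $\sum_j\Pi_j=I$ and the $\Pi_j$ are mutually orthogonal. By (5.2), the constraint at $(j,j')\in\mathcal L$ gives
$$\|\Pi_0(\Pi_j+\Pi_{j'})\|^2\le1/q.\tag{5.4}$$
In particular, $\Pi_j\Pi_0\Pi_j\preceq q^{-1}\Pi_j$ for every $j$. Summed over $j$, the traces of both sides equal $1$. Hence $\Pi_j\Pi_0\Pi_j=q^{-1}\Pi_j$.

It follows that $R_j:=q\,\Pi_0\Pi_j\Pi_0$ is a projection below $\Pi_0$, with trace $m_j$. By (5.4), $R_j+R_{j'}\preceq\Pi_0$, and so $R_jR_{j'}=0$ on $\mathcal L$. For each $x$, the projection $\sum_aR_{x,a}$ has trace $1$ and therefore equals $\Pi_0$.

*Step 3: lifting.* We argue as in [18]. The spectral projections $\mathbf 1_{[1/2,1]}(F_0)$ represent $\Pi_0$ and have rank $L+o(L)$. Number the answers $1,\dots,|\mathcal A|$, and represent $\sum_aaR_{x,a}$ by Hermitian matrices on the ranges of these projections. Along the ultrafilter, their eigenvalue distributions concentrate on $\{1,\dots,|\mathcal A|\}$.

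Round each eigenvalue to a nearest answer. The resulting spectral projections $P_{x,a}$ form strategies and represent the $R_{x,a}$. Their loss tends to zero along the ultrafilter. ∎

**Theorem 5.3.** *Fix $d\ge1$, a rational $s\ge0$, and $\eta_0\in(0,1)$. No algorithm takes a layered problem and a rational $\delta>0$ and returns its constant $\Lambda$ to within $\delta$.*

*Proof.* Suppose such an algorithm exists. Given a Turing machine, form the profiles $b$ above. Let $m$ be admissible, positive and rational, and let $\eta$ be a small positive rational.

Take slabs with widths proportional to the $m_i$, and a simplex with vertex set $\mathcal K\sqcup\{k_\star\}$. At the vertex $k\in\mathcal K$, give slab $i$ a rational conductivity in $[1-\eta_0,1]$ close to $(1+\eta b_i(k))^{-1/2}$. The symbol is $g=1/\kappa$. By Remark 3.1 only the vertices matter, and $k_\star$ is redundant because $g$ is smallest there. Thus
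$$\Lambda=\frac{\mathfrak m(Z)}{2q}\,\Lambda_\nu(m,1/\kappa).$$

Lemma 3.1(c) bounds the rounding error explicitly, so we can compute $\Lambda_\nu(m,\sqrt{1+\eta b})$ to any precision. By Lemma 5.1 and the bound $\lambda\le2q$, we can then compute $\lambda(m,b)$ to any precision. Lemma 3.1(c) also gives
$$|\lambda(m,b)^{1/3}-\lambda(m',b)^{1/3}|\le\|m-m'\|_1^{1/3}.$$
So the minimum $\lambda_*$ of $\lambda(m,b)$ over admissible $m$ is attained, and finite nets compute it to any precision.

By Lemmas 5.2 and 5.3, $\lambda_*=q$ if the machine halts, and $\lambda_*>q$ otherwise. Run the machine while computing $\lambda_*$ with increasing precision. Either it halts, or $\lambda_*>q$ is eventually certified. This decides the halting problem, a contradiction. ∎

## 6. Examples

In all three examples, $d=2$, $|\Omega|=1$ and $\mathfrak m(Z)=1/(4\pi)$. Unless stated otherwise, $s=0$, so $\nu=2$.

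### 6.1. Example 1: Heat conduction with an inclusion

Add an independent source to Example 1 of [3]. The inclusion has radius $0.2$ and conductivity in $[0.1,10]$, while the background and reference conductivities are $1$. There is a softest member, so
$$\Lambda=W=\frac1{4\pi}+0.99\approx1.07 .$$
The source certificate in [3] asks for accuracy $\alpha_{\rm LB}\epsilon$ in $V_0'$, and here $\alpha_{\rm LB}\le0.1$. It therefore needs at least $\mathcal N(0.1\epsilon;J)\sim\frac{25}{\pi}\epsilon^{-2}$ source modes. This is more than seven times $r(\epsilon)$.

### 6.2. Example 2: Diffusion–reaction with mixed boundary conditions

In Example 2 of [3], the diffusivity ranges over $[0.5,2]$ and has reference value $1.2$. With independent $L^2$ sources, $\Lambda=W=1.2/\pi$. The reaction and Robin parameters do not affect the leading term.

### 6.3. Example 3: Two competing phases

Let the conductivity be $1+k/2$ on one half of the square and $1-k/2$ on the other, with $k\in[-1,1]$ and $k_\star=0$. There is no softest member. Theorem 5.2 gives the following constants.

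| Sources | Hardest member, $\max_kW_k$ | Best fixed trunk, $\Lambda$ | All excited modes, $W$ |
|---|---|---|---|
| $L^2$ | $5/(9\pi)$ | $5/(9\pi)$ | $1/\pi$ |
| $H^1$ | $1/(3\pi)$ | $\sqrt5/(6\pi)$ | $1/(2\pi)$ |

Fixing the trunk costs nothing at leading order for $L^2$ sources. For $H^1$ sources it costs the factor $\sqrt5/2$.

## 7. Conclusions and future work

For independent Sobolev sources, the smallest fixed trunk and the smallest source encoder obey the same Weyl law. The constant is at most the phase-space volume $W$, and sharing modes between parameters saves at most the fraction $\nu/(\nu+2)$ of it. The constant is explicit for one parameter and for families with a softest member. In general it cannot be computed, even for ordinary differential equations.

The results have limitations. They concern best approximation, and Galerkin coefficients may lose a factor $(M/\alpha_{\rm LB})^{1/2}$ in accuracy. We give no remainder estimate, so the onset of the asymptotic regime may depend on the contrast, the roughness and the number of affine terms. Theorem 5.3 uses an unbounded number of parameters. It remains to decide whether $\Lambda$ is computable for two parameters, and to find the constant achieved by greedy selection, which attains the optimal order by [19].
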